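# Stochastic Lot-Sizing with Free Disposal and an Arbitrary Lead Time: Strong NP-Hardness and Quasi-Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

In single-item stochastic lot-sizing with disposal, demands are independent, an order arrives $L$ periods after it is placed, and surplus stock can be discarded at once. The state includes every outstanding order, so dynamic programming takes time exponential in $L$. Halman, Orlin, and Simchi-Levi (2012) stated a fully polynomial time approximation scheme for this problem, based on a reduction to a scalar state.

We show that no such scheme exists unless P = NP. When $L$ is part of the input, the problem is strongly NP-hard even with free disposal, a stationary fixed plus linear ordering cost, and stationary linear holding and backlogging costs. We then show that the exponential dependence on $L$ can still be removed. Under free disposal, for arbitrary nondecreasing cost oracles and every $L$, we compute a policy of expected cost at most $(1+\epsilon)z^*_\epsilon+1/N$ in time $\exp(O_\epsilon(\log^6N))$. Here $z^*_\epsilon$ is the optimum when the argument of each cost function is inflated by $1+\epsilon$, and $N$ is the product of the horizon and numerical bounds on quantities and costs. With zero initial stock, economies of scale in ordering, and linear holding and backlogging costs of quasi-polynomially bounded relative size, we obtain a quasi-polynomial time approximation scheme in the usual sense, even for oracle demands with exponential support. This class contains the hard instances.

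*Subject classifications:* stochastic inventory control; lead times; disposal; hardness results; approximation schemes.

## 1. Introduction

A firm that buys from a distant supplier commits to its orders long before it sees the demand they will meet. It can, however, discard surplus on the spot. Without that option a lead time does little computational harm, because stock and outstanding orders can be added into one number, the inventory position (Zipkin 2000). With it, the size and date of every outstanding order matter. We ask how much of this pipeline one must remember in order to act nearly optimally when costs are nonlinear.

### 1.1. Single-Item Stochastic Lot-Sizing with a Lead Time (SLS)

We study the model of Halman et al. (2012). There are $T$ periods, a lead time $0\le L<T$, and an initial inventory $I_0\in\mathbb Z$. The demands $D_1,\dots,D_T$ are independent bounded nonnegative integers. They need not be identically distributed.

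We index orders by their arrival. The order $x_t\in\mathbb Z^+$ arrives in period $t$ and is placed at the start of period $t-L$, before $D_{t-L}$ is seen. Thus $x_1=\dots=x_L=0$. After seeing $D_t$, the firm disposes of $y_t\in\mathbb Z^+$ units and ends the period with inventory

$$I_t=I_{t-1}+x_t-D_t-y_t. \tag{1}$$

Negative inventory is backlog. The goal is to attain

$$z^*=\min E\sum_{t=1}^T\big[c_t(x_t)+d_t(y_t)+h_t(I_t)+b_t(-I_t)\big]. \tag{2}$$

The ordering, disposal, holding, and backlogging costs $c_t,d_t,h_t,b_t$ are nondecreasing and vanish on nonpositive arguments. They are given by oracles, as are the cumulative distribution functions (CDFs) of the demands. Running times count arithmetic operations and oracle calls.

Except in §5.2, disposal is free, that is, $d_t\equiv0$. It then never helps to create backlog by disposal, so it does not matter whether this is allowed.

Let the integer $M\ge1$ bound $|I_0|+\sum_t\max D_t$, and let $U\ge2$ bound all cost functions on $[0,2M]$. Put $N=TMU$. We extend the cost functions to real arguments by linear interpolation. For $0<\epsilon\le1$, let $z^*_\epsilon$ be the value of (2) when every cost function $f(x)$ is replaced by $f((1+\epsilon)x)$.

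### 1.2. Why the Inventory Position Is Not Enough

Suppose that holding is so expensive that all surplus is discarded, and that the next two demands are 0 and 1. The pipelines $(1,0)$ and $(0,1)$ give the same inventory position. The first leaves a backlog for later orders to clear, and the second leaves none.

Halman et al. (2012, §7.2) handle a positive lead time by passing to the inventory position. They conclude that SLS has a fully polynomial time approximation scheme (FPTAS) even when $L$ grows with $T$. The reduction is valid if there is no disposal, or if disposals are also decided $L$ periods ahead. It is not valid for (1). Their theorems for $L=0$ and their method for approximating convolutions are not affected.

### 1.3. Our Results

We first show that the gap cannot be repaired. SLS with free disposal is strongly NP-hard under the classical costs of Scarf (1960), even if all costs are stationary (Theorem 1). It therefore has no FPTAS and no pseudo-polynomial algorithm unless P = NP.

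Our main result is that, for each fixed $\epsilon$, polylogarithmically many bits about the pipeline suffice for planning. For free disposal, arbitrary nondecreasing costs, and any $L$, we compute a policy of expected cost at most $(1+\epsilon)z^*_\epsilon+1/N$ in time

$$\exp(C_\epsilon\log^6N),\qquad C_\epsilon=(2/\epsilon)^{O(1/\epsilon)}$$

(Theorem 2). For costs of bounded elasticity, such as fixed plus linear or concave costs, $z^*_\epsilon$ is within a factor $1+O(\epsilon)$ of $z^*$ (Corollary 1). For hard capacities the guarantee compares with a system whose capacities are slightly smaller.

The additive term and the dependence on the magnitude of demand can be removed if the initial stock is zero, ordering has economies of scale, and the other costs are linear. A $(1+\epsilon)$-optimal policy is then found in time $\exp(C_\epsilon\log^6(2T\rho))+O(T\log M)$, where $\rho$ is a ratio of unit costs (Theorem 3). This extends to linear disposal costs under conditions like those of Halman et al. (2012) (Corollary 2). Finally, for each fixed $L$, SLS with free disposal does have an FPTAS (Proposition 1).

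### 1.4. Relevance to Existing Literature

Inventory models with disposal go back at least to Fukuda (1961). The FPTASs of Halman et al. (2009, 2012, 2014) and Halman and Nannicini (2019) work with a scalar state. The last of these papers shows that, with oracle costs, a general convex model is already inapproximable to arbitrary accuracy in dimension two. Chen et al. (2014) give a pseudo-polynomial scheme with additive error for $L^\natural$-convex programs of fixed dimension. Our state has unbounded dimension, and our costs need not be convex.

Levi and Shi (2013) give a 3-approximation for lot-sizing with setup costs and lead times, without disposal. The lost-sales model also has the whole pipeline as its state. For that model, with linear costs, Levi et al. (2008) give a 2-approximation, and Xin and Goldberg (2016) show that constant orders are nearly optimal for long lead times and identically distributed demands. We know of no earlier valid approximation scheme for (1)–(2) whose running time is subexponential in $L$.

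### 1.5. Technique Used

Rounding the pipeline is not enough. A small order due tomorrow may determine a large part of the cost. Nor can that cost be charged in advance, because it depends on disposal decisions, and these depend on orders that have not yet been placed.

We therefore replace a stretch of the pipeline by two objects: a coarse profile of its supply, and a price list for *insurance* against all backlogging costs in the rest of the stretch. A price is the optimal cost of managing the stretch in detail from a given time and state. In suitable coordinates it is monotone in the purchase time, so the list can be compressed. Price lists for long stretches are computed from those for short ones. The insured firm and the insurer may both pay for holding the same stock, but this is likely only when the stock is comparable to the supply of the stretch. A random choice of scales makes it rare.

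Monotone functions are compressed as in the $K$-approximation sets of Halman et al. (2009). Shifted hierarchical grids come from Hochbaum and Maass (1985) and Arora (1998). Storing older parts of a window more coarsely is the idea of the exponential histograms of Datar et al. (2002), and coarse profiles appear in Bansal et al. (2006). Stretching a solution to create slack is familiar from scheduling (Afrati et al. 1999, Hwang 2026). The new ingredient is the recursive price list and its analysis.

### 1.6. Organization of the Paper

Section 2 proves the hardness result. Section 3 develops summaries of a pipeline, and §4 uses them to obtain the approximation scheme. Section 5 treats large demands, costly disposal, and fixed lead times. Section 6 lists open problems.

## 2. Hardness Results

**Theorem 1.** *SLS with free disposal and with $L$ part of the input is strongly NP-hard, and it has no FPTAS unless P = NP. This holds even if $I_0=0$, the demand distributions are listed explicitly, every order $x>0$ costs $1+cx$, and holding and backlogging have the same constant unit cost.*

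**Proof.** The notation of this proof is local. We reduce from unweighted maximum cut, which is NP-hard (Garey et al. 1976).

*Step 1: a deterministic problem.* Take a graph with $\ell\ge1$ edges and maximum cut size $\chi$. Replace each edge by two opposite arcs, and put $n=4\ell+1$. We label the positions $0,\dots,n$ with vertices. Position $2i-1$ gets the tail of arc $i$, and position $2i$ gets its head. Positions $0$ and $n$ copy the labels of positions $1$ and $n-1$. A *link* is a pair $s<t$ of positions with the same label.

For $q\in(\mathbb Z^+)^n$, write $q(s,t]=q_{s+1}+\dots+q_t$, and let $|q|_0$ count the positive entries. Let $\bar q_u=10$ for odd $u$ and $\bar q_u=1$ for even $u$. Define the even integers

$$f_u=\sum_{\text{links }(s,t):\ s<u\le t}4n\left(t-u+\tfrac12\right),\qquad c=2\max_uf_u+2n.$$

A *shock* $(u,a,w)$ has a slot $u$, a size $a$, and a weight $w$. We use four kinds:

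1. $(s+1,\ \bar q(s,t],\ 4n)$ for each link $(s,t)$.
2. $(u,15,\alpha_u)$ for odd $u<n$, where $\alpha_u=(c-f_u)/2$.
3. $(u,5,\alpha_u)$ for even $u$, where $\alpha_u=c-f_u-\alpha_{u-1}\ge n$.
4. $(n,10,c-f_n)$.

Let

$$\Phi(q)=c\,q(0,n]+\sum_{(u,a,w)}w\sum_{v=u}^n\big(a-q(u-1,v]\big)^+ .$$

We claim that

$$\Phi^*:=\min_q\{\Phi(q)+|q|_0\}=\Phi(\bar q)+n-\chi. \tag{3}$$

Bound each term $z^+$ of $\Phi$ from below as follows. For a link $(s,t)$, use $z^+\ge z$ when $v<t$ and $z^+=(z+|z|)/2$ when $v=t$. For kind 2, use $z^+\ge z$ when $v\in\{u,u+1\}$. For kinds 3 and 4, use it when $v=u$. Drop all other terms. The weights were chosen so that every $q_u$ has coefficient zero in the resulting affine part. Hence, for a constant $\Phi_0$,

$$\Phi(q)\ge\Phi_0+2n\sum_{\text{links }(s,t)}\big|q(s,t]-\bar q(s,t]\big|. \tag{4}$$

Given a cut, let $\phi_u\in\{0,1\}$ be the side of the label of position $u$, and put $q_u=\bar q_u+\phi_u-\phi_{u-1}$. Every interval sum of $q$ is within 1 of that of $\bar q$, and the two agree on links. All the bounds above are therefore tight, and $\Phi(q)=\Phi_0$. The empty cut gives $\Phi_0=\Phi(\bar q)$. Each cut edge produces exactly one zero entry of $q$. This proves "$\le$" in (3).

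Now let $q$ be arbitrary. If some link term in (4) is nonzero, then $\Phi(q)\ge\Phi_0+2n$. Otherwise $\phi_u:=q(0,u]-\bar q(0,u]$ depends only on the label of $u$, and $q_1=10$. The two even entries belonging to an edge then sum to 2. One of them can vanish only if $\phi$ has different parities at the two ends of the edge. So at most $\chi$ even entries vanish. If $q_u=0$ for an odd $u\ge3$, the dropped term $(5-q_{u-1}-q_u)^+$ is at least 3 and has weight at least $n$, so $\Phi(q)\ge\Phi_0+3n$. This proves (3).

*Step 2: the instance.* Let $L=n$ and $T=3n+1$, and let slot $u$ be period $n+u$. Let $\omega$ be the total weight of the shocks, and let $R$ be a sufficiently large polynomial in $n$. Holding and backlogging each cost $R$ per unit per period.

Shock $(u,a,w)$ occurs with probability $w/R$ and makes the demand in slot $u$ equal to $a$. Shocks in the same slot are mutually exclusive, and different slots are independent. There is no other demand. The orders for the $n$ slots are placed before any demand is seen. Under a deterministic policy they form a fixed vector $q$.

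*Step 3: its value.* Take $q$ from a maximum cut. Discard all surplus in every period, and order any remaining backlog at the start of period $2n+1$. If exactly one shock occurs, its backlog is given by its terms in $\Phi$ and is cleared by slot $n$. Two or more shocks occur with probability at most $(\omega/R)^2$, and they cost at most $R\cdot\mathrm{poly}(n)$. Hence $z^*\le\Phi^*+\mathrm{poly}(n)/R\le\Phi^*+1/4$.

Conversely, consider any deterministic policy. If it holds stock at the end of some slot when no shock occurs, it costs at least $R-\omega>\Phi^*+1$. Otherwise it has no stock when the slot of the first shock begins, and the ensuing backlog is at least that shock's terms in $\Phi$. A shock of weight $w$ is the first one with probability at least $(1-\omega/R)w/R$. The policy therefore costs at least $(1-\omega/R)(\Phi(q)+|q|_0)$. This gives $z^*\ge\Phi^*-1/4$.

All numbers in the instance are polynomial in $n$. For $\epsilon=1/(5(\Phi_0+n))$, a $(1+\epsilon)$-approximation of $z^*$ lies in $[\Phi^*-1/4,\Phi^*+1/2]$, so it determines the integer $\Phi^*$ and hence $\chi$. The first $n$ orders of a deterministic $(1+\epsilon)$-optimal policy attain the minimum in (3), so they also determine $\chi$. ∎

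These instances satisfy Assumptions 1–4 of Halman et al. (2012) and have no demand in the last $L+1$ periods. The policy in Step 3 always ends with zero inventory, so the high terminal costs used in that paper would change nothing.

## 3. Summaries of a Pipeline

### 3.1. Cumulative Quantities

Let $X_t=x_1+\dots+x_t$ and $Y_t=X_t-I_t$. Then $Y_0=-I_0$, and (1) becomes

$$Y_t\ge Y_{t-1}+D_t. \tag{5}$$

We call a sequence satisfying (5) a *path*. Two facts drive the construction: (5) does not involve the orders, and the pointwise minimum of two paths is a path. We may also use fractional quantities.

**Lemma 1.** *Let $1/\xi$ be a positive integer. A policy whose orders and disposals are multiples of $\xi$ can be turned into a randomized integral policy with the same expected cost.*

**Proof.** Draw $\omega$ once, uniformly from $\{0,\xi,\dots,1-\xi\}$. Replace $X_t$ by $\lfloor X_t+\omega\rfloor$ and $Y_t$ by $\lfloor Y_t+\omega\rfloor$. Orders stay nonnegative, and (5) is preserved because demands are integral. For $v,v'\in\xi\mathbb Z$, the difference $\lfloor v+\omega\rfloor-\lfloor v'+\omega\rfloor$ is $v-v'$ rounded up or down, and its mean is $v-v'$. The expectation of each cost is thus its interpolated value. ∎

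### 3.2. Cells

Let $k$ be the least power of two with $k\ge2/\epsilon$, and set

$$\eta=1/k,\qquad m=k(\log_2k+3),\qquad B=2^m=(8k)^k.$$

Let $n$ be the least integer with $B^{n-1}>TM$, so that $n=O(\log N)$. Set

$$\delta=\eta/(4n),\qquad \xi=\eta/n,\qquad Q=2B^n\le2B^2TM.$$

Our policy chooses *nominal* orders $x_t\in\{0,\dots,M\}$ and actually orders $(1+\eta)x_t$. From now on $X_t$ is the nominal cumulative supply, and $W_t=(1+\eta)X_t$ is the actual one.

Fix shifts $r\in\{0,\dots,m-1\}$ and $\theta\in\{0,\dots,B^n-1\}$. For $1\le j\le n$, the *level-$j$ grid* consists of the integers congruent to $\theta$ modulo $\sigma_j=2^rB^{j-1}$. A *level-$j$ cell* $J$ is a maximal set of periods $t$ that share the same least level-$j$ grid point strictly above $X_t$. We denote this point by $\bar a_J$. A level-0 cell is a single period $t$, with $\bar a_J=X_t$.

Every cell is an interval of periods. Let $a_J$ be the value of $X_t$ in its first period. A cell of level $j\ge1$ is partitioned by cells of level $j-1$, its *children*. Cells of different levels count as different even if they contain the same periods. The definitions give

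$$a_J\le a_H\le\bar a_H\le\bar a_J\ \text{ if $H$ is a child of $J$},\qquad \bar a_J\le a_H\ \text{ if $H$ begins after $J$ ends}. \tag{6}$$

We use two rounding sets.

- The set $S$ consists of nonnegative multiples of $\xi$, runs from $0$ to at least $Q$, and has $s'=s+\xi$ or $s'\le(1+\delta)s$ for consecutive elements $s<s'$. Any $v\in\xi\mathbb Z\cap[0,Q]$ can be rounded up or down to $S$ with error at most $\delta v$.
- The set $\Pi$ consists of $\infty$ and the numbers $p_0(1+\delta)^i$, from $p_0=1/(2TnN)$ to the first one exceeding $\bar p=4T(n+1)U$. Rounding $v\in[0,\bar p]$ up to $\Pi$ gives at most $(1+\delta)v+p_0$.

Both sets can be taken of size $k^{O(1)}\log^2N$.

### 3.3. Summaries and the Surrogate Problem

The *summary* of a cell $J$ records its level, its first and last periods, $a_J$, $\bar a_J$, and a *profile* $(u^J_t)_{t\in J}$. At level 0 the profile is $u^J_t=W_t$. At higher levels the summary also contains *prices* $\pi_J(t,y)$ for $t\in J$ and $y\in(1+\eta)a_J+S$.

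Summaries of consecutive cells define a *surrogate problem*. In it one chooses a path $Z_t\in\xi\mathbb Z\cap[-Q,Q]$ as the demands are revealed. In period $t$ of cell $J$, one sees the *position* $P_t=Z_{t-1}+D_t$, chooses $Z_t\ge P_t$, and pays $h_t(u^J_t-Z_t)$. Backlog is treated as follows.

- If $J$ has level 0, one also pays $b_t(Z_t-W_t)$.
- Otherwise no backlogging cost is charged. Once during $J$, before choosing $Z_t$, one may *buy insurance* by selecting a listed $y\ge P_t$ and paying $\pi_J(t,y)$. Until insurance is bought in $J$, the path must satisfy $Z_t\le(1+\eta)a_J$.

Infeasibility costs $\infty$.

Profiles and prices are defined recursively. Let $J$ have level $j\ge1$, and let $H$ be its child containing $t$.

- The value $u^J_t$ is $u^H_t$ rounded up to the set $\big((1+\eta)a_J+S\big)\cup\big((1+\eta)\bar a_J-S\big)$.
- Let $\Psi_J(t,y)$ be the optimal expected cost of the surrogate problem on the children of $J$, from period $t$ to the end of $J$, starting uninsured with $P_t=y$. The price $\pi_J(t,y)$ is $\Psi_J(t,y)$ rounded up to $\Pi$.

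Thus the summary of $J$ depends on the orders only through the summaries of its children. It is computed by dynamic programming over the period, the position, and the insurance status, in time polynomial in $N$ and $B$.

**Lemma 2.** *Let $J$ have level $j$, and let $\Delta_t=\min\{X_t-a_J,\ \bar a_J-X_t\}$.*

1. *The profile is nondecreasing, is at most $(1+\eta)\bar a_J$, and satisfies $0\le u^J_t-W_t\le2j\delta\Delta_t\le\frac\eta2\Delta_t$.*
2. *If $j\ge1$, then $\pi_J(t,y)$ is nonincreasing in $t$.*

*Consequently, a summary can be stored in $k^{O(1)}\log^5N$ bits.*

**Proof.** We use induction on $j$. The case $j=0$ is trivial.

For part 1, the induction hypothesis and (6) show that the children's profiles together form a nondecreasing sequence in $[(1+\eta)a_J,(1+\eta)\bar a_J]$. Rounding up preserves this, since both endpoints belong to the rounding set. They also show that $0\le u^H_t-W_t\le2(j-1)\delta\Delta_t$. Hence $u^H_t$ is within $(1+\eta+\eta/2)\Delta_t\le2\Delta_t$ of one endpoint, and rounding adds at most $2\delta\Delta_t$.

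For part 2, take an optimal strategy for $\Psi_J(t,y)$, and suppose that we start instead in period $t+1$ at position $y$. Simulate its move in period $t$, draw a fictitious $D_{t+1}$, and copy its moves from period $t+1$ on. Its position in period $t+1$ is at least $y$, so these moves are available to us. If it bought insurance in period $t$, and $t+1$ lies in the same child, we buy the same insurance in period $t+1$. This is allowed because our position is $y$, and by induction it costs no more. Private randomness cannot improve on the optimum, so $\Psi_J(t+1,y)\le\Psi_J(t,y)$. Rounding preserves the inequality.

The profile thus changes at most $2|S|$ times, and each function $\pi_J(\cdot,y)$ changes at most $|\Pi|$ times. It suffices to store these changes. ∎

### 3.4. The Surrogate Problem Never Underestimates

**Lemma 3.** *Consider the surrogate problem on consecutive cells. Suppose that each cell, together with its orders, is known by the time it is entered. Then any strategy can be converted into a nonanticipating path $\tilde Y\le Z$ from the same starting position such that*

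$$E\sum_t\big[h_t(W_t-\tilde Y_t)+b_t(\tilde Y_t-W_t)\big]$$

*is at most the expected surrogate cost.*

**Proof.** We use induction on the highest level of the cells. In level-0 cells and in uninsured periods, put $\tilde Y_t=Z_t$. At level 0 the two costs agree. In an uninsured period of a higher cell $J$ we have $Z_t\le(1+\eta)a_J\le W_t\le u^J_t$. So there is no backlog, and the holding cost is at most the surrogate charge.

Suppose that insurance is bought in $J$ at $(t,y)$. Apply the induction hypothesis to an optimal strategy for $\Psi_J(t,y)$. This gives a path $Y'$ on the rest of $J$ with $Y'_t\ge y\ge P_t$. The orders of $J$ are already fixed, and later demands are independent of the past. Hence the conditional expected true cost of $Y'$ is at most $\Psi_J(t,y)\le\pi_J(t,y)$.

For the rest of $J$, put $\tilde Y_i=\min\{Z_i,Y'_i\}$. This satisfies (5), and so does the return to $Z$ after $J$, because $\tilde Y\le Z$. Finally,

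$$h_i(W_i-\tilde Y_i)+b_i(\tilde Y_i-W_i)\le h_i(u^J_i-Z_i)+\big[h_i(W_i-Y'_i)+b_i(Y'_i-W_i)\big].$$

The surrogate pays the first term directly. The price covers the expected sum of the bracketed terms. ∎

### 3.5. The Surrogate Problem Overestimates by Little

Fix a deterministic policy attaining $z^*_\epsilon$. Orders above $M$, stock above the largest possible remaining demand, and disposal below zero are all useless. We may therefore assume that $x_t\le M$ and $|I_t|\le M$. Take the orders of this policy as the nominal orders, let $Y$ be its path, and put

$$g_t=h_t((1+\epsilon)I_t)+b_t(-(1+\epsilon)I_t)\le U.$$

Call period $t$ *critical at level $j\ge1$* if its level-$j$ cell $J$ satisfies

$$\tfrac\eta2(\bar a_J-X_t)<I_t<\sigma_j.$$

Let $\nu^j_t$ count the levels among $1,\dots,j$ at which $t$ is critical.

**Lemma 4.** *For every demand realization and every $t$, the average of $\nu^n_t$ over all shifts $(r,\theta)$ is at most $\eta$.*

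**Proof.** We may assume $I_t\ge1$. As $\theta$ varies, $\bar a_J-X_t$ is uniform on $\{1,\dots,\sigma_j\}$. So $t$ is critical at level $j$ with probability at most $\min\{1,2kI_t/\sigma_j\}$, and only if $\sigma_j>I_t$.

Distinct pairs $(r,j)$ give distinct powers of two $\sigma_j$. There are $\log_2k+1$ powers of two in $(I_t,2kI_t]$, and all larger ones contribute at most 2 in total. Averaging over $r$ gives at most $(\log_2k+3)/m=\eta$. ∎

For $\gamma\in\{0,1/n,\dots,1\}$, define

$$F_\gamma(a,y)=y+\eta a+\eta\gamma(y-a)^+.$$

The term $\eta a$ discards the extra supply that came with the first $a$ nominal units. The last term leaves room for rounding. We will use the inequality

$$F_\gamma(a',y')\ge F_\gamma(a,y)+(y'-y)\qquad\text{for }a'\ge a,\ y'\ge y. \tag{7}$$

Since $0\le a_J\le\bar a_J\le B^n$ and $|Y_t|\le B^n$, all values of $F_\gamma$ used below lie in $\xi\mathbb Z\cap[-Q,Q]$.

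**Lemma 5.** *Condition on $D_1,\dots,D_t$. Let $J\ni t$ be a level-$j$ cell with last period $e$, and suppose that these demands determine $J$ and its orders. Let $\gamma\le1-j/n$. From any uninsured position $P_t\le F_\gamma(a_J,Y_t)$, the surrogate problem on the single cell $J$ has a strategy that ends with $Z_e\le F_\gamma(\bar a_J,Y_e)$ and has expected cost at most*

$$(1+\delta)^j\,E\sum_{i=t}^e\big[(1+\nu^j_i)g_i+jp_0\big]. \tag{8}$$

**Proof.** First note that such strategies can be chained. If a cell $H$ begins in period $e+1$, then (5)–(7) give

$$P_{e+1}=Z_e+D_{e+1}\le F_\gamma(a_H,Y_{e+1}), \tag{9}$$

which is the starting condition for $H$.

We use induction on $j$. For $j=0$, take $Z_t=F_\gamma(X_t,Y_t)$. Then $W_t-Z_t=I_t-\eta\gamma(-I_t)^+$, so the cost is at most $g_t$.

Let $j\ge1$, and write $a=a_J$ and $\bar a=\bar a_J$. Let $\tau$ be the first period in $[t,e]$ with $Y_\tau>a$, or $e+1$ if there is none. Buy insurance in period $\tau$ if $\tau\le e$, and put

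$$Z_i=F_\gamma(a,Y_i)\ \text{ for }i<\tau,\qquad Z_i=F_\gamma(\bar a,Y_i)\ \text{ for }i\ge\tau.$$

By (7), this is a path from $P_t$ and it ends as required. We bound its three costs.

*Holding before $\tau$.* Here $Y_i\le a$, so $Z_i=Y_i+\eta a\le(1+\eta)a$, as an uninsured path requires. Also $I_i\ge X_i-a\ge0$. By Lemma 2,

$$u^J_i-Z_i\le I_i+\tfrac32\eta(X_i-a)\le(1+\epsilon)I_i.$$

The charge is at most $g_i$.

*Holding from $\tau$ on.* Here $Y_i>a$, so $I_i<\bar a-a\le\sigma_j$. Since $Z_i\ge Y_i+\eta\bar a$, Lemma 2 gives

$$u^J_i-Z_i\le I_i-\tfrac\eta2(\bar a-X_i).$$

The charge is at most $g_i$, and it is zero unless $i$ is critical at level $j$.

*The price.* We have

$$P_\tau\le F_\gamma(a,Y_\tau)=(1+\eta)a+(1+\eta\gamma)(Y_\tau-a).$$

Round the right side up to $y\in(1+\eta)a+S$, and buy at $(\tau,y)$. Rounding adds at most $2\delta(Y_\tau-a)\le(\eta/n)(Y_\tau-a)$. Hence

$$y\le F_{\gamma+1/n}(a,Y_\tau)\le F_{\gamma+1/n}(a_H,Y_\tau),$$

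where $H$ is the child containing $\tau$. Apply the induction hypothesis with parameter $\gamma+1/n$ to $H$ and to the later children, and chain the strategies by (9). This yields

$$\Psi_J(\tau,y)\le(1+\delta)^{j-1}E\Big[\sum_{i=\tau}^e\big((1+\nu^{j-1}_i)g_i+(j-1)p_0\big)\ \Big|\ D_1,\dots,D_\tau\Big].$$

The right side is at most $\bar p$, so $\pi_J(\tau,y)\le(1+\delta)\Psi_J(\tau,y)+p_0$. Adding the three costs and taking expectations gives (8). ∎

## 4. An Approximation Scheme for an Arbitrary Lead Time

**Theorem 2.** *Consider SLS with free disposal, arbitrary nondecreasing costs, and any lead time. For $0<\epsilon\le1$, one can compute a number $\tilde z$ and a randomized policy of expected cost at most $\tilde z$ such that*

$$z^*\le\tilde z\le(1+\epsilon)z^*_\epsilon+1/N.$$

*The running time is $\exp(C_\epsilon\log^6N)$, where $C_\epsilon=(2/\epsilon)^{O(1/\epsilon)}$.*

**Proof.** *The master problem.* Call a cell *short* if it has level 0 or has at most $L$ periods. Children of short cells are short. The short cells without a short parent partition the horizon, and we call them *top cells*.

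Once the order of period $t$ has been placed, $X_1,\dots,X_v$ are known for $v=\min\{t+L,T\}$. For every cell that has begun by period $t$, these values tell whether it is short. If it is, they also determine its last period and all its orders. So each top cell is known when it is entered.

For fixed $(r,\theta)$, the *master problem* is to choose nominal orders with lead time $L$, paying $c_t((1+\eta)x_t)$ for each, while playing the surrogate problem on the top cells from $Z_0=-I_0$. Let $\tilde z$ be its least optimal value over all shifts. Lemmas 3 and 1 turn an optimal master policy into an SLS policy of expected cost at most $\tilde z$. To execute it, one remembers the actual orders and computes the paths $Y'$ of Lemma 3 when they are needed.

*Its value.* Use the reference policy of §3.5. The first top cell $J$ satisfies $P_1\le Y_1\le F_0(a_J,Y_1)$. Apply Lemma 5 with $\gamma=0$ to each top cell in turn, chaining by (9). The master value is then at most

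$$E\sum_tc_t((1+\eta)x_t)+(1+\delta)^n\Big(E\sum_t(1+\nu^n_t)g_t+Tnp_0\Big).$$

The reference policy does not depend on the shifts. Average over them and apply Lemma 4. Since $(1+\delta)^n\le1+\eta/2$ and $(1+\eta/2)(1+\eta)\le1+\epsilon$, we obtain $\tilde z\le(1+\epsilon)z^*_\epsilon+1/N$.

*Solving it.* Consider period $t$ just after ordering, with $v$ as above. Among the cells that have begun by period $v$, call one *closed* if it has level 0, or it ends before $v$, or $v=T$. Our state consists of:

- $t$, $Z_{t-1}$, $X_v$, and the insurance status;
- for each level, the first period of the cell containing $v$;
- a list of the summaries of all closed short cells that meet $[t,v]$ and have no closed short parent.

A short cell containing $t$ is closed. The first listed cell is therefore the top cell containing $t$, and the state determines the moves and costs of period $t$.

The state can also be updated. On passing to the next period, delete the cell that has ended, if any. When a new order is placed, so that $v=t+L$, append its level-0 cell. Then treat the levels $1,\dots,n$ in order. A short cell that has just closed began no earlier than $v-L=t$, so all its children are on the list. Replace them by its summary. The master problem is thus a Markov decision process on these states.

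It remains to count them. The parent of a listed cell is either not closed, or closed and longer than $L$. In the first case it contains $v$. In the second case it ends by period $t+L$ and meets $[t,v]$, so it contains $t$. Hence the listed cells of any one level have at most two parents.

It follows that at most $2B$ cells are listed at each level $1\le j<n$. There are at most two cells of level $n$, because $\sigma_n>TM$. The listed level-0 cells form at most two runs of periods. On these runs the nondecreasing sequence $X$ takes at most $2\sigma_1\le B$ values, so we store only its jumps.

By Lemma 2, a state takes $Bn\,k^{O(1)}\log^5N\le C_\epsilon\log^6N$ bits. The numbers of actions, demand values, and shifts are polynomial in $N$ and $B$, and so is the time for one transition. Backward induction solves all the master problems within the stated time. ∎

**Corollary 1.** *Suppose in addition that every interpolated cost function satisfies $f(\lambda x)\le\lambda^pf(x)$ for all $\lambda\ge1$ and $x\ge0$. Then the policy of Theorem 2 has expected cost at most $(1+\epsilon)^{p+1}z^*+1/N$.*

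**Proof.** In this case $z^*_\epsilon\le(1+\epsilon)^pz^*$. ∎

The condition holds with $p=1$ whenever $f(x)/x$ is nonincreasing on the positive integers, because the average of the interpolated function is monotone between consecutive integers. This covers fixed plus linear costs and all concave costs.

## 5. Extensions

### 5.1. Demands of Exponential Size

A CDF oracle can describe demands that are exponential in the input length. Under the following assumption their magnitude hardly matters.

**Assumption 1.** *The initial inventory is zero. For every $t$, the average price $c_t(x)/x$ is nonincreasing and at least 1 on the positive integers. Holding and backlogging costs are linear, with rates $h_t,b_t\in[0,\rho]$ and $b_T\ge1$.*

The two lower bounds fix the unit of money, so $\rho$ is a ratio of unit costs. Setup costs may be arbitrarily large.

**Theorem 3.** *Under free disposal and Assumption 1, for any lead time and any demands given by CDF oracles, a randomized policy of expected cost at most $(1+\epsilon)z^*$ can be computed in time $\exp(C_\epsilon\log^6(2T\rho))+O(T\log M)$, where $C_\epsilon=(2/\epsilon)^{O(1/\epsilon)}$.*

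**Proof.** Let $\mu=\sum_tED_t$, which we may assume is positive. Every unit demanded is either bought or still backlogged in period $T$, so $z^*\ge\mu$. Rounding positive demands up to powers of two gives an estimate $\hat\mu\in[\mu,2\mu]$ with $O(T\log(2M))$ queries.

*Removing large demands.* Call a demand *large* if it exceeds $\Lambda=2T\rho\hat\mu/\epsilon$. By Markov's inequality,

$$\beta:=\sum_t\operatorname{Prob}(D_t>\Lambda)\le\epsilon/(2T\rho).$$

Let $z'$ be the optimum of the *truncated* instance, in which large demands are replaced by zero. Let $G_t(d)\le T\rho d$ be the least ordering and backlogging cost of handling a lone demand $d$ in period $t$, either by one order of size $d$ arriving after period $t+L$ or by no order. Put $\Gamma=\sum_tE[G_t(D_t);\,D_t>\Lambda]$.

All cost functions are subadditive. We may therefore run any policy for the truncated instance and handle each large demand separately when it occurs, at an added expected cost of at most $\Gamma$. To see that this loses little, consider an optimal policy.

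With probability at least $1-\beta$, no demand is large. Conditional on this event, the demands are independent and stochastically at least the truncated ones. Smaller demands cannot raise the optimum, since the difference can be discarded. This event thus contributes at least $(1-\beta)z'$ to $z^*$.

Suppose instead that the first large demand is $D_t=d$, and that $X$ units were ordered before it was seen. At least $d-X$ units stay backlogged until later orders arrive, or until the end. An order $x_v$ serves at most $\min\{x_v,d\}$ of them and costs at least $\min\{x_v,d\}c_v(d)/d$. Each such unit therefore costs at least $G_t(d)/d$, and the total is at least $G_t(d)-T\rho X$. Moreover, $X$ is independent of $D_t$, and $EX\le z^*$.

Summing over these disjoint events gives $z^*\ge(1-\beta)(z'+\Gamma)-T\rho\beta z^*$. Hence

$$z'+\Gamma\le(1+2\epsilon)z^*. \tag{10}$$

*Rescaling.* If $\Lambda<1$, the truncated instance has no demand and we are done. Otherwise let $w=\max\{1,\lfloor\epsilon\hat\mu/(T^2\rho)\rfloor\}\le\Lambda$. Round the truncated demands up to multiples of $w$, and allow only such multiples as decisions.

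If $w=1$, nothing changes. If $w>1$, simulate an optimal policy for the truncated instance, rounding its orders down and its disposals up. Each inventory level falls by at most $3Tw$, so the optimum rises by at most $3T^2\rho w\le6\epsilon z^*$. Conversely, a policy for the rounded demands can be run on the truncated ones at the same cost, by discarding the difference.

Next replace $c_t(x)$ by $\min\{c_t(x),T\rho x\}$. An order charged $T\rho x$ can be omitted when the policy is executed, which adds at most that much backlogging cost.

Finally, measure quantities in units of $w$ and money in units of $\epsilon\hat\mu$. Since $\Lambda/w\le4T^3\rho^2/\epsilon^2$ and $w\le\Lambda$, the new instance has $N=\mathrm{poly}(T\rho/\epsilon)$. Corollary 1 applies with $p=1$, and its additive error is at most $\epsilon\hat\mu\le2\epsilon z^*$ in the original units. Together with (10), this gives a policy of cost $(1+O(\epsilon))z^*$. Rescaling $\epsilon$ completes the proof. ∎

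The instances of Theorem 1 satisfy Assumption 1 with $\rho$ polynomial in $T$. The class of such instances thus has a quasi-polynomial time approximation scheme but, unless P = NP, no FPTAS.

### 5.2. Disposal at a Cost

Let disposal cost $d_t\in[0,\rho]$ per unit. We use the potential transformation of Halman et al. (2012, §6.2), which does not depend on the lead time. Put $\varphi_{T+1}=0$ and $\varphi_t=\min\{d_t,\ h_t+\varphi_{t+1}\}$. The two conditions below correspond to their assumptions of no backward disposal and bounded disposal cost.

**Corollary 2.** *Suppose that Assumption 1 holds, that $b_t+\varphi_t\ge\varphi_{t+1}$ for all $t$, and that $\sum_t\varphi_tED_t\le\kappa z^*$ for a given $\kappa$. Then the conclusion of Theorem 3 holds with $C_{\epsilon/(1+\kappa)}$ in place of $C_\epsilon$.*

**Proof.** Use ordering costs $c_t(x)+\varphi_tx$ and rates

$$h'_t=h_t+\varphi_{t+1}-\varphi_t,\qquad b'_t=b_t+\varphi_t-\varphi_{t+1},\qquad d'_t=d_t-\varphi_t.$$

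These rates lie in $[0,2\rho]$, and Assumption 1 holds with $2\rho$. Multiplying (1) by $\varphi_t$ and summing shows that the cost of every policy rises by exactly $\sum_t\varphi_tD_t$.

In each period, either $d'_t=0$ or $h'_t=0$. A policy for free disposal can therefore be imitated at no extra cost. Place the same orders, dispose down to its inventory level when $d'_t=0$, and dispose of nothing otherwise. So Theorem 3 applies to the transformed instance. Its optimum is at most $(1+\kappa)z^*$, and accuracy $\epsilon/(1+\kappa)$ suffices. ∎

### 5.3. Fixed Lead Times

For constant $L$, a routine adaptation of the method of Halman et al. (2012) restores the FPTAS. As in that paper, oracle values are rationals of polynomial length.

**Proposition 1.** *For every fixed $L$, SLS with free disposal, arbitrary nondecreasing cost oracles, and CDF oracles has an FPTAS.*

**Proof.** Let $K=1+\epsilon/(6T)$, and round the positive values of $c_t$ up to powers of $K$. For each rounded cost, allow only the largest order in $[0,M]$ with that cost. Any excess can be discarded on arrival, so this loses a factor of at most $K$. Only polynomially many pipelines remain.

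For each pipeline, the cost-to-go is nonincreasing in $I_t\in[-(t+1)M,M]$. Suppose that it is approximated by a nonincreasing step function $V$. The function

$$A\mapsto b_t(-A)+\min_{I\le A}\{h_t(I)+V(I)\}$$

is nonincreasing, and it can be evaluated by trying the left end of each step of $V$. Round its positive values up to powers of $K$, locating the steps by binary search. Its expectation at $A=I_{t-1}+x_t-D_t$ then takes one CDF query per step.

Adding the cost of the new order and minimizing over that order gives a nonincreasing function of $I_{t-1}$, which we round in the same way. All positive values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so each function has polynomially many steps. The total loss is at most $K^{2T+1}\le1+\epsilon$. ∎

## 6. Conclusion and Future Research

Immediate disposal changes the complexity of lot-sizing with a long lead time. The problem becomes strongly NP-hard under stationary textbook costs, so the inventory position cannot replace the pipeline. Yet under free disposal a short summary of the pipeline suffices for planning, with the guarantees of Theorems 2 and 3. The exponents are large, and we regard these results as statements about complexity, not as practical algorithms.

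Three questions remain open. The first is whether the class in Theorem 3 has a polynomial time approximation scheme. The second is whether Theorem 2 holds with $z^*$ in place of $z^*_\epsilon$ under hard capacities, or in quasi-polynomial time when the numerical data are exponentially large. The third concerns nonlinear or very expensive disposal. Our method orders slightly too much and discards the excess, so that case needs a different source of slack.

## References

Afrati, F., E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, M. Sviridenko. 1999. Approximation schemes for minimizing average weighted completion time with release dates. *Proc. 40th IEEE Sympos. Foundations Comput. Sci.* 32–43.

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45**(5) 753–782.

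Bansal, N., A. Chakrabarti, A. Epstein, B. Schieber. 2006. A quasi-PTAS for unsplittable flow on line graphs. *Proc. 38th ACM Sympos. Theory Comput.* 721–729.

Chen, W., M. Dawande, G. Janakiraman. 2014. Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. *Oper. Res.* **62**(1) 81–103.

Datar, M., A. Gionis, P. Indyk, R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* **31**(6) 1794–1813.

Fukuda, Y. 1961. Optimal disposal policies. *Naval Res. Logist. Quart.* **8**(3) 221–227.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* **1**(3) 237–267.

Halman, N., G. Nannicini. 2019. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM J. Optim.* **29**(2) 1131–1163.

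Halman, N., J. B. Orlin, D. Simchi-Levi. 2012. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Oper. Res.* **60**(2) 429–446.

Halman, N., D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* **28**(4) 1725–1796.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. 2009. A fully polynomial time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.* **34**(3) 674–685.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32**(1) 130–136.

Hwang, J. 2026. A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.

Levi, R., C. Shi. 2013. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Oper. Res.* **61**(3) 593–602.

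Levi, R., G. Janakiraman, M. Nagarajan. 2008. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* **33**(2) 351–374.

Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. K. Arrow, S. Karlin, P. Suppes, eds. *Mathematical Methods in the Social Sciences*. Stanford University Press, Stanford, CA, 196–202.

Xin, L., D. A. Goldberg. 2016. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* **64**(6) 1556–1565.

Zipkin, P. H. 2000. *Foundations of Inventory Management*. McGraw-Hill, Boston.
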